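\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Cost-independent Nash equilibria with linear memory for convex stochastic linear-quadratic games with Markovian jumps in an infinite horizon}
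\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
This paper studies homogeneous linear-quadratic stochastic differential games (LQ-SDG, for short) with Markovian jumps in an infinite horizon. There are $N\ge2$ players, each of whom acts on the state. The controls are unconstrained, and the controls and the noise are publicly observed. For every stabilizing feedback we construct one time-invariant linear strategy profile, with a finite-dimensional memory, whose outcome is exactly that feedback. The construction does not use the cost functionals. The profile is a subgame-perfect Nash equilibrium simultaneously for all costs that are convex in the joint control, and no proper coalition can improve on it. For definite costs the deviations need not be stabilizing. The reason is a matrix Pythagorean identity: a square-integrable deviation by a proper coalition adds a positive semi-definite matrix to the integrated second moment of state and control. In particular, a convex game has an equilibrium with linear memory if and only if it is $L^2$-stabilizable, even when its coupled algebraic Riccati equations (CAREs, for short) give no equilibrium. We show that cost independence is impossible unless the controls enter the diffusion of the state or of the memory. For definite costs, the same gains and a cost-dependent affine term solve the non-homogeneous game.

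\section{Introduction}\label{sec-intro}
Riccati equations are the main tool for non-zero-sum LQ-SDG problems. Sun and Yong \cite{SY} described the open-loop and closed-loop Nash equilibria on a finite horizon, and Li, Shi and Yong \cite{LSY} treated mean-field systems on an infinite horizon. Wu, Li, Xiong and Zhang \cite{WLXZ}, whose paper is our starting point, allowed both Markovian jumps and controls in the diffusion. They represented open-loop equilibria through non-symmetric CAREs and characterized closed-loop equilibria by cross-coupled CAREs. Locally convergent methods for equations of the latter type are studied in \cite{Handwerker}. The inverse problem of finding the costs for which a given feedback is an equilibrium is studied in \cite{HZZ,Gunther}.

These characterizations leave two difficulties. First, an equilibrium need not exist, even if the system is stable and all weights are positive definite (Example \ref{ex-none}). Second, the equilibrium gains are tuned to the weights of all players, although a player seldom knows the preferences of the others.

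On the other hand, memory has long been known to enlarge the set of equilibria. Ba\c{s}ar \cite{Basar} found informationally non-unique equilibria. Tolwinski, Haurie and Leitmann \cite{THL} and Buckdahn, Cardaliaguet and Rainer \cite{BCR} used threats in differential games, in the spirit of the folk theorem for repeated games \cite{FM}. Affine incentive strategies go back to Ehtamo and H\"am\"al\"ainen \cite{EH}, and their credibility requires further conditions \cite{JT,MZ}. Dynamic extensions of the state give approximate equilibria in \cite{MSA}. For repeated games, subgame-perfect equilibria in continuous or linear reaction rules appear in \cite{Samuelson,HLZ}, and equilibria that are robust to uncertainty about payoffs appear in \cite{HL,FY}. We borrow from Abreu \cite{Abreu} the idea that a deviator takes part in his own punishment. Describing an LQ problem through second moments is standard in the semidefinite programming approach \cite{YZZ}.

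This paper shows that a linear memory, driven by the Brownian motion already in the model, removes both difficulties. Throughout, there are at least two players and each acts on the state. The main contributions are as follows.
\begin{enumerate}
\item For the homogeneous system and every stabilizer $\Theta$, we construct a linear profile with outcome $u=\Theta(\alpha)X$. Among the square-integrable deviations of any proper coalition, following the profile minimizes the integrated second moment matrix of $(X,u)$ in the semi-definite order. This holds from every value of the memory (Theorem \ref{thm-main}).
\item This single profile is a subgame-perfect equilibrium for all costs that are convex in the joint control. For definite costs it also resists non-stabilizing deviations (Theorem \ref{thm-nash}). No genericity, smallness or rank condition is imposed. To our knowledge, no earlier result provides such an equilibrium independently of the costs.
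\item If a player's control enters neither the diffusion of the state nor that of the memory, then a linear profile can be an equilibrium only for weights of that player lying in a proper linear subspace (Proposition \ref{prop-sharp}). Thus control-dependent diffusion, the feature stressed in \cite{WLXZ}, is what makes the result possible.
\item For definite costs, the non-homogeneous game has an equilibrium with the same gains. Only an affine term depends on the data (Theorem \ref{thm-nonhom}).
\end{enumerate}
The results use unbounded controls and public observation of the controls and the noise. The memory is finite-dimensional, but we give no bound on its dimension. We claim nothing about equilibria without memory or about zero-sum games.

Section \ref{sec-form} formulates the problem. Section \ref{sec-hom} treats the homogeneous game and Section \ref{sec-nonhom} the non-homogeneous one. Section \ref{sec-ex} gives two examples.

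\section{Problem formulation}\label{sec-form}
Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent irreducible Markov chain on $\cS=\{1,\dots,L\}$ with generator $\Pi=(\pi_{ij})$. Their augmented filtration is $\mathbb F$, and $\E$ denotes expectation given the initial regime $\alpha_0=i$. We write $\LF$ for the progressively measurable processes $\varphi$ with $\E\int_0^\infty|\varphi|^2dt<\infty$, and $\mathbb S^n$ for the symmetric $n\times n$ matrices. Matrix coefficients may depend on the regime, and we usually omit the argument $\alpha_t$ or $i$. Integrals without limits are over $[0,\infty)$.

There are $N\ge 2$ players. The joint control is $u=(u_1,\dots,u_N)\in\R^m$, and the state equation is
\begin{equation}\label{state}
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(0)=x\in\R^n,
\end{equation}
where $B=(B_1,\dots,B_N)$ and $D=(D_1,\dots,D_N)$. We assume that every player acts on the state:
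\begin{description}
\item[(H)] For each $k$ there is an $i\in\cS$ with $(B_k(i),D_k(i))\ne(0,0)$.
\end{description}
Let $\mathcal U_{ad}(x,i)$ be the set of $u\in\LF$ for which $X\in\LF$. System $[A,C]_\alpha$ is \emph{$L^2$-stable} if $0\in\mathcal U_{ad}(x,i)$ for all $(x,i)$. A regime-dependent matrix $\Theta$ is a \emph{stabilizer} if $[A+B\Theta,C+D\Theta]_\alpha$ is $L^2$-stable. If one exists, \eqref{state} is \emph{$L^2$-stabilizable}. The following facts are contained in, or immediate from, \cite[Propositions 2.2 and 2.5, Remark 2.4, Theorem 3.4]{WLZ}.

\begin{lemma}\label{lem-facts}
\begin{description}
\item[(i)] $L^2$-stability is an open condition on $(A,C)$. It holds if $A+A^\top+C^\top C<0$ in every regime.
\item[(ii)] Let $[A,C]_\alpha$ be $L^2$-stable. Then $\E|X(t)|^2\to0$ when $u=0$. For symmetric $Q(i)$ the equations
\[
V(i)A(i)+A(i)^\top V(i)+C(i)^\top V(i)C(i)+\textstyle\sum_j\pi_{ij}V(j)+Q(i)=0,\qquad i\in\cS,
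\]
have a unique symmetric solution, and $\langle V(i)x,x\rangle=\E\int\langle QX,X\rangle dt$. If $\beta,\gamma\in\LF$ are added to the drift and the diffusion, then $X\in\LF$ and $X$ is a bounded linear function of $(x,\beta,\gamma)$.
\item[(iii)] System \eqref{state} is $L^2$-stabilizable if and only if $\mathcal U_{ad}(x,i)\neq\emptyset$ for all $(x,i)$.
\end{description}
\end{lemma}

Put $z=(X,u)$. The space of weights is $\M=(\mathbb S^{n+m})^L$, with inner product $\langle M,M'\rangle=\sum_j\operatorname{tr}(M(j)M'(j))$. Let $p=\dim\M$. Player $k$ has a weight $M^k\in\M$ and the cost
\[
J_k(x,i;u)=\E\int\langle M^k(\alpha_t)z(t),z(t)\rangle\,dt .
\]
As in \cite{WLXZ}, this homogeneous game is called Problem (M-GLQ)$^0$.

For $\cJ\subset\{1,\dots,N\}$ let $I_\cJ$ be the projection of $\R^m$ onto the coordinates of the players in $\cJ$. We call $\cJ$ a \emph{proper coalition} if it is non-empty and omits some player.

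\begin{definition}
The costs are \emph{convex} if $J_k(0,i;u)\ge0$ for all $k$, all $i$ and all $u\in\mathcal U_{ad}(0,i)$. They are \emph{definite} if there is a $\mu>0$ such that $\langle M^k(i)z,z\rangle\ge\mu(|x|^2+|u_k|^2)$ for all $k$, $i$ and $z=(x,u)$.
\end{definition}

Convexity refers to the joint control, so it is stronger than the convexity in a player's own control used in \cite{WLXZ}. It holds whenever $M^k\ge0$, and it allows some indefinite weights. Definite costs may put zero weight on the controls of the other players. They take values in $[0,\infty]$ for arbitrary controls.

\begin{definition}\label{def-profile}
A \emph{linear profile with memory} of dimension $r$ is a family of regime-dependent matrices $(\Theta,\Lambda,F,T,E,H)$ such that $\Theta$ is a stabilizer and $[F,T]_\alpha$ is $L^2$-stable. The memory $\xi\in\R^r$ evolves by
\begin{equation}\label{memory}
d\xi=(F\xi+E\delta)\,dt+(T\xi+H\delta)\,dW,\qquad \delta=u-\Theta X-\Lambda\xi .
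\end{equation}
The strategy of player $k$ is to play the $k$-th block of $\Theta X+\Lambda\xi$. In a \emph{deviation} of $\cJ$, the members of $\cJ$ use arbitrary progressively measurable controls with locally square-integrable paths, and the others keep their strategies.
\end{definition}

The memory appears neither in \eqref{state} nor in the costs. If nobody deviates, then $\delta=0$, and we write $\hat z=(\hat X,\hat u)$ for the resulting process. When the game starts with $\xi(0)=0$, the memory stays at zero and $\hat u=\Theta\hat X$. We call this the \emph{outcome} of the profile.

\begin{definition}\label{def-nash}
A linear profile with memory is a \emph{closed-loop Nash equilibrium} if $J_k(x,i;\hat u)\le J_k(x,i;u)$ for every initial value $(x,\xi(0),i)\in\R^n\times\R^r\times\cS$, every $k$, and every deviation of player $k$ with $(X,u)\in\LF$.
\end{definition}

For $r=0$ this is the closed-loop notion of \cite{WLXZ} with zero affine terms. The strategies are functions of $(X,\xi,\alpha)$, and the inequality is required at every value of this triple, including those reached only after a deviation. The equilibrium is therefore subgame perfect.

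For vectors $v,v'\in\R^{n+m}$, let $[v,v']_j\in\M$ have $j$-th entry $\frac12(vv'^\top+v'v^\top)$ and all other entries zero. For $z,z'\in\LF$ set
\[
\K[z,z']=\E\int[z(t),z'(t)]_{\alpha_t}\,dt\in\M .
\]
Thus the $j$-th entry of $\K[z,z]$ is $\E\int 1_{\{\alpha_t=j\}}zz^\top dt\geq0$, and $J_k=\langle M^k,\K[z,z]\rangle$.

\section{Homogeneous Nash differential game}\label{sec-hom}
Our main result does not mention any cost functional.

\begin{theorem}\label{thm-main}
Suppose that {\rm(H)} holds, and let $\Theta$ be a stabilizer. There is a linear profile with memory $(\Theta,\Lambda,F,T,E,H)$ with the following property. Take any initial value $(x,\xi(0),i)$, any proper coalition $\cJ$, and any deviation of $\cJ$ such that $X,I_\cJ u\in\LF$. Then $\xi,u\in\LF$, and
\begin{equation}\label{pythagoras}
\K[z,z]=\K[\hat z,\hat z]+\K[z-\hat z,z-\hat z].
\end{equation}
\end{theorem}

Section \ref{sub-orth} reduces \eqref{pythagoras}, for $\delta\in\LF$, to an algebraic condition. Section \ref{sub-constr} constructs a memory that satisfies this condition and forces $\delta\in\LF$. Example \ref{ex-mech} shows the mechanism in its simplest form.

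\subsection{An orthogonality condition}\label{sub-orth}
Fix $\Theta$. A triple $\mathfrak g=(F,T,\Lambda)$ of any dimension $r$, with $[F,T]_\alpha$ $L^2$-stable, will be called a \emph{signal model}. We regard $\R^n$ and $\R^r$ as complementary subspaces of $\R^{n+r}$. Put $y=(X,\xi)$ and
\[
\cA=\begin{pmatrix}A+B\Theta&B\Lambda\\0&F\end{pmatrix},\qquad
\cC=\begin{pmatrix}C+D\Theta&D\Lambda\\0&T\end{pmatrix},\qquad
\cL=\begin{pmatrix}I&0\\ \Theta&\Lambda\end{pmatrix}.
\]
By Lemma \ref{lem-facts}(ii), $[\cA,\cC]_\alpha$ is $L^2$-stable. For $y_0,y_0'\in\R^{n+r}$, let $y,y'$ be its unforced solutions with these initial values and $\alpha_0=i$. Define the symmetric $\M$-valued bilinear form
\[
\Sigma_i(y_0,y_0')=\K[\cL y,\cL y'].
\]
For $M\in\M$ we have $\langle M,\Sigma_i(y_0,y_0')\rangle=\langle V^M(i)y_0,y_0'\rangle$, where
\begin{equation}\label{lyap}
V^M\cA+\cA^\top V^M+\cC^\top V^M\cC+\textstyle\sum_j\pi_{ij}V^M(j)+\cL^\top M\cL=0 .
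\end{equation}
Two vectors are \emph{$\Sigma_i$-orthogonal} if $\Sigma_i$ vanishes on them. Orthogonality to a given vector amounts to at most $p$ linear conditions.

Now let $dy=(\cA y+\beta)dt+(\cC y+\gamma)dW$ and $dy'=(\cA y'+\beta')dt+(\cC y'+\gamma')dW$, with forcing terms in $\LF$. Apply It\^o's formula to $\langle V^M(\alpha)y,y'\rangle$. Let the terminal time tend to infinity along a sequence on which $\E(|y|^2+|y'|^2)\to0$. Since $M$ is arbitrary, we obtain
\begin{equation}\label{ito}
\begin{aligned}
\K[\cL y,\cL y']=\Sigma_i(y(0),y'(0))+\E\int\big\{&\Sigma_\alpha(y,\beta')+\Sigma_\alpha(\beta,y')\\
&+\Sigma_\alpha(\cC y,\gamma')+\Sigma_\alpha(\gamma,\cC y')+\Sigma_\alpha(\gamma,\gamma')\big\}dt .
\end{aligned}
\end{equation}

Given also $E$ and $H$, put $\cB=\binom BE$, $\cD=\binom DH$ and $\iota\delta=(0,\delta)\in\R^{n+m}$. Equations \eqref{state} and \eqref{memory} become
\begin{equation}\label{enlarged}
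dy=(\cA y+\cB\delta)\,dt+(\cC y+\cD\delta)\,dW,\qquad z=\cL y+\iota\delta .
\end{equation}
For vectors $y\in\R^{n+r}$ and $\delta\in\R^m$ define
\[
G_i(y,\delta)=[\cL y,\iota\delta]_i+\Sigma_i(y,\cB\delta)+\Sigma_i(\cC y,\cD\delta),
\]
with all matrices evaluated in regime $i$. Let $g_i$ be the same expression with $E=H=0$. Then $g_i$ depends only on the signal model, and
\begin{equation}\label{Gg}
G_i(y,\delta)=g_i(y,\delta)+\Sigma_i(y,E\delta)+\Sigma_i(\cC y,H\delta).
\end{equation}

Suppose that $\delta\in\LF$. Split the solution of \eqref{enlarged} as $y=\hat y+\tilde y$, where $\hat y$ is unforced and $\tilde y(0)=0$. Then $\hat z=\cL\hat y$ and $\tilde z:=z-\hat z=\cL\tilde y+\iota\delta$. Formula \eqref{ito} gives
\begin{align}
\K[\hat z,\tilde z]&=\E\int G_\alpha(\hat y,\delta)\,dt,\label{first}\\
\K[\tilde z,\tilde z]&=\K[\iota\delta,\iota\delta]+\E\int\big\{2G_\alpha(\tilde y,\delta)+\Sigma_\alpha(\cD\delta,\cD\delta)\big\}dt.\label{second}
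\end{align}
By \eqref{first}, identity \eqref{pythagoras} holds for all $\delta\in\LF$ as soon as
\begin{equation}\label{orth}
G_i(y,\delta)=0\qquad\text{for all } i\in\cS,\ y\in\R^{n+r},\ \delta\in\R^m .
\end{equation}

To solve \eqref{orth}, we first locate the values of $g_i$. The direct sum of two signal models has block diagonal $F$ and $T$, with the two matrices $\Lambda$ placed side by side. Passing to a direct sum does not change $\Sigma_i$ on the vectors of either summand, including those in $\R^n$. We introduce two spaces:
\begin{itemize}
\item $\mathscr V\subset\M$ is the span of all $\Sigma_j(w,w')$, over all signal models, all $j\in\cS$ and all memory vectors $w,w'\in\R^r$;
\item $\mathscr X_i$ is the set of all linear maps $\R^n\ni x\mapsto\Sigma_i(x,w)$, over all signal models and all $w\in\R^r$.
\end{itemize}
Direct sums show that $\mathscr X_i$ is a vector space. Both spaces are finite-dimensional.

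\begin{lemma}\label{lem-pulse}
For every signal model, every $i$ and every $\delta\in\R^m$, we have $g_i(w,\delta)\in\mathscr V$ for all $w\in\R^r$. The restriction of $g_i(\cdot,\delta)$ to $\R^n$ does not depend on the model and belongs to $\mathscr X_i$.
\end{lemma}
\begin{proof}
For $\lambda>0$, take the direct sum with the one-dimensional model $(-\lambda,0,\lambda\delta)$, and let $e_\lambda$ be the unit vector of the new summand. The process starting from $e_\lambda$ has $X(0)=0$ and $u=\Theta X+\lambda e^{-\lambda t}\delta$. It is the process $\tilde z$ of the original model with $E=H=0$ and input $\lambda e^{-\lambda t}\delta$. By \eqref{first},
\[
\Sigma_i(y_0,e_\lambda)=\int\lambda e^{-\lambda t}\,\E\, g_{\alpha_t}(\hat y(t),\delta)\,dt,\qquad \hat y(0)=y_0 .
\]
The expectation is bounded in $t$ and continuous at $t=0$, so the integral tends to $g_i(y_0,\delta)$ as $\lambda\to\infty$. Both membership claims follow because $\mathscr V$ and $\mathscr X_i$ are closed. Finally, an unforced solution starting in $\R^n$ has $\xi\equiv0$. Hence the restriction to $\R^n$ does not involve the model.
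\end{proof}

We also need an observability estimate. Estimates of this type are standard, and we include a proof of the form used below.

\begin{lemma}\label{lem-obs}
Let $\bar A,\bar C$ be regime-dependent square matrices, and let $Z$ be a constant matrix. There is a subspace $\mathscr N\subset\ker Z$, invariant under all $\bar A(i)$ and $\bar C(i)$, with the following property. If
\[
dy=(\bar Ay+\beta)\,dt+(\bar Cy+\gamma)\,dW,
\]
$y(0)$ is deterministic and $\beta,\gamma,Zy\in\LF$, then $\operatorname{dist}(y,\mathscr N)\in\LF$.
\end{lemma}
\begin{proof}
Choose $\theta_0>0$ with $\bar A+\bar A^\top+2\bar C^\top\bar C+I\le\theta_0I$ in every regime. Gronwall's inequality gives $\E|y(t)|^2=O(e^{\theta_0t})$. Put $\theta=\theta_0+2$. By Lemma \ref{lem-facts}, applied to $[\bar A-\frac\theta2I,\bar C]_\alpha$, there are matrices $U(i)\ge0$ with
\begin{equation}\label{gram}
U\bar A+\bar A^\top U+\bar C^\top U\bar C+\textstyle\sum_j\pi_{ij}U(j)-\theta U+Z^\top Z=0 .
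\end{equation}
If $U(i)v=0$, then \eqref{gram} gives
\[
\langle U(i)\bar C(i)v,\bar C(i)v\rangle+\textstyle\sum_{j\ne i}\pi_{ij}\langle U(j)v,v\rangle+|Zv|^2=0 .
\]
Each term is non-negative and so vanishes. Applying \eqref{gram} to $v$ then yields $U(i)\bar A(i)v=0$. By irreducibility, all $U(i)$ have the same kernel $\mathscr N$. It is invariant under all $\bar A(i),\bar C(i)$ and lies in $\ker Z$.

The form $\langle U(i)v,v\rangle$ is comparable to $\operatorname{dist}(v,\mathscr N)^2$. By invariance, a multiple of it bounds $\langle U(i)\bar C(i)v,\bar C(i)v\rangle$. Set $\psi(t)=\E\langle U(\alpha_t)y(t),y(t)\rangle$. It\^o's formula and Young's inequality give, for almost every $t$,
\[
\psi'=\theta\psi+\E\big\{-|Zy|^2+2\langle Uy,\beta\rangle+2\langle U\bar Cy,\gamma\rangle+\langle U\gamma,\gamma\rangle\big\}\ge(\theta-1)\psi-f .
\]
Here $f$ is a constant multiple of $\E(|Zy|^2+|\beta|^2+|\gamma|^2)$, so it is integrable. Since $e^{-(\theta-1)t}\psi(t)\to0$, integration from $t$ to $\infty$ shows that $\psi(t)\le\int_t^\infty e^{-(\theta-1)(s-t)}f(s)\,ds$. Hence $\psi$ is integrable.
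\end{proof}

\subsection{Construction of the memory}\label{sub-constr}
\begin{proof}[Proof of Theorem \ref{thm-main}]
Write $\Gamma_d=-\operatorname{diag}(1,\dots,d)$ and $\one=(1,\dots,1)^\top$. By the Vandermonde determinant, the only $\Gamma_d$-invariant subspace of $\one^\perp$ is $\{0\}$. In particular, $t\mapsto\langle\one,e^{t\Gamma_d}\zeta\rangle$ is not identically zero when $\zeta\ne0$. The memory will consist of three blocks.

\medskip
\emph{Step 1: The first block.} By polarization, $\mathscr V$ has a basis of the form
\[
\sigma_b=\Sigma_{j_b}(w_b,w_b),\qquad b=1,\dots,q .
\]
By Lemma \ref{lem-pulse}, for each $i$ and each coordinate vector $\delta$ of $\R^m$, the restriction of $-g_i(\cdot,\delta)$ to $\R^n$ equals $\Sigma_i(\cdot,w)$ for some memory vector $w$ of some model. Let $\mathfrak g_1$, of dimension $r_1$, be the direct sum of the finitely many models involved. It contains the vectors $w_b$. There are also matrices $E(i):\R^m\to\R^{r_1}$ with
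\begin{equation}\label{Eeq}
g_i(x,\delta)+\Sigma_i(x,E(i)\delta)=0,\qquad x\in\R^n,\ \delta\in\R^m .
\end{equation}
This is our final choice of $E$, extended by zero to the later blocks. Put $\mathscr Y_1=\R^n\oplus\R^{r_1}$.

\medskip
\emph{Step 2: The second and third blocks.} Take $d>p(\dim\mathscr Y_1+mq)$. The second block consists of $\zeta_1,\dots,\zeta_q\in\R^d$, with $d\zeta_b=\Gamma_d\zeta_b\,dt$. It contributes nothing to $\Lambda\xi$. Instead, it adds
\[
\textstyle\sum_b1_{\{\alpha_t=j_b\}}\langle\one,\zeta_b\rangle\,w_b\,dW
\]
to the equation of the first block. Let $\mathscr Y_2$ be the sum of $\mathscr Y_1$ and the second block, and let $n_2=\dim\mathscr Y_2$.

Choose $c\in\R^m$ such that, for every proper coalition $\cJ$,
\begin{equation}\label{cchoice}
\big(B(i)(I-I_\cJ)c,\ D(i)(I-I_\cJ)c\big)\ne(0,0)\quad\text{for some } i .
\end{equation}
By (H), this excludes only finitely many proper subspaces of $\R^m$. The third block is $\mathscr Z=\R^{d'}$, with $d'=(p+2)(n_2+m)$. Its variable $\eta$ satisfies $d\eta=\Gamma_{d'}\eta\,dt$ and contributes $c\langle\one,\eta\rangle$ to $\Lambda\xi$.

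The three blocks form a signal model $(F,T^0,\Lambda)$ of some dimension $r$. It is stable by its triangular structure and Lemma \ref{lem-facts}(ii). We mark the objects belonging to it with the superscript $0$. Note that
\[
\R^{n+r}=\mathscr Y_2\oplus\mathscr Z,\qquad \operatorname{range}\cC^0(i)\subset\mathscr Y_1,
\]
and that on $\mathscr Y_1$ the form $\Sigma_i^0$ agrees with the form of $\mathfrak g_1$.

\medskip
\emph{Step 3: Orthogonal copies of the basis.} Let $v$ be a vector of the second block whose only non-zero component is $\zeta_b=\zeta$, and put $s(t)=\langle\one,e^{t\Gamma_d}\zeta\rangle$. Let $y$ be the $\mathscr Y_1$-part of the solution starting from $v$. It solves the system of $\mathfrak g_1$ with $y(0)=0$, $\beta=0$ and $\gamma=1_{\{\alpha_t=j_b\}}s(t)w_b$.

The means $\E[y(t)1_{\{\alpha_t=j\}}]$, $j\in\cS$, solve a homogeneous linear differential equation with zero initial value, so they vanish. The cross terms in \eqref{ito} therefore have zero expectation, and
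\[
\Sigma^0_i(v,v)=\Big(\int\mathbb P(\alpha_t=j_b\mid\alpha_0=i)\,s(t)^2dt\Big)\sigma_b .
\]
By irreducibility, the scalar factor is positive when $\zeta\ne0$.

For each $i$ we now choose vectors $v_{ab}(i)$, with $1\le a\le m$ and $1\le b\le q$, one after another. Each is a non-zero vector in the component $\zeta_b$ that is $\Sigma_i^0$-orthogonal to $\mathscr Y_1$ and to the vectors already chosen. This imposes fewer than $d$ linear conditions, so it is possible. After rescaling,
\begin{equation}\label{copies}
\Sigma^0_i(v_{ab},\mathscr Y_1)=0,\qquad
\Sigma^0_i(v_{ab},v_{a'b'})=\begin{cases}\sigma_b,&(a,b)=(a',b'),\\0,&\text{otherwise.}\end{cases}
\end{equation}
Define $h(i)\delta=\sum_{a,b}\delta^av_{ab}(i)$, where $\delta^a$ is the $a$-th coordinate of $\delta\in\R^m$.

\medskip
\emph{Step 4: Solution of \eqref{orth}.} We perturb the diffusion matrix to $T^\tau=T^0+\tau$, where
\[
\tau(i)w=\textstyle\sum_{a,b}\langle\tau_{ab}(i),w\rangle\,v_{ab}(i),\qquad \tau_{ab}(i)\in\R^r .
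\]
For small $\tau$, the triple $(F,T^\tau,\Lambda)$ is a signal model. By \eqref{lyap}, $\Sigma^\tau$ and $g^\tau$ depend smoothly on $\tau$.

Regard its unforced solutions as solutions of the unperturbed system with $\gamma=\tau\xi$. In \eqref{ito} the cross terms vanish, by \eqref{copies} and the inclusion $\operatorname{range}\cC^0\subset\mathscr Y_1$. Hence
\[
\Sigma^\tau_i(y_0,y_0')=\Sigma^0_i(y_0,y_0')+\E\int\Sigma^0_\alpha(\tau\xi,\tau\xi')\,dt .
\]
If $y_0\in\R^n$, then $\xi\equiv0$. It follows that
\begin{equation}\label{pert}
\Sigma^\tau_i=\Sigma^0_i+O(|\tau|^2),\qquad \Sigma_i^\tau(x,\cdot)=\Sigma^0_i(x,\cdot)\quad\text{for }x\in\R^n .
\end{equation}

Take $H=h/\varepsilon$ with $\varepsilon\neq0$. For $y=x\in\R^n$ we have $\cC^\tau x\in\R^n$. Thus \eqref{Gg}, \eqref{Eeq}, \eqref{copies} and \eqref{pert} give $G_i(x,\delta)=0$. For $y=w\in\R^r$, the $\R^n$-component of $\cC^\tau w$ is $\Sigma^\tau_i$-orthogonal to $h\delta$ for the same reason. Therefore $\varepsilon G_i(w,\delta)=\Psi_i(\tau,\varepsilon)(w,\delta)$, where
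\[
\Psi_i(\tau,\varepsilon)(w,\delta)=\Sigma_i^\tau(T^\tau w,h\delta)+\varepsilon\big\{g^\tau_i(w,\delta)+\Sigma^\tau_i(w,E\delta)\big\}.
\]

All three terms lie in $\mathscr V$, by the definition of $\mathscr V$ and Lemma \ref{lem-pulse}. So $\Psi=(\Psi_i)_{i\in\cS}$ is a smooth map, defined near $(\tau,\varepsilon)=(0,0)$, into the space of $L$-tuples of bilinear maps $\R^r\times\R^m\to\mathscr V$. By \eqref{copies} and \eqref{pert},
\[
\Psi_i(\tau,0)(w,\delta)=\textstyle\sum_{a,b}\langle\tau_{ab}(i),w\rangle\,\delta^a\sigma_b+O(|\tau|^2).
\]
Thus $\Psi(0,0)=0$. Since the $\sigma_b$ form a basis of $\mathscr V$, the derivative $\partial_\tau\Psi(0,0)$ is an isomorphism. The implicit function theorem gives a small $\varepsilon>0$ and a small $\tau$ with $\Psi(\tau,\varepsilon)=0$.

Fix these, set $T=T^\tau$, and drop the superscript. Condition \eqref{orth} now holds with $H=h/\varepsilon$, and $\operatorname{range}\cC(i)\subset\mathscr Y_2$.

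\medskip
\emph{Step 5: The final choice of $H$.} Put $\widehat\Theta=(\Theta,\Lambda)$. For a proper coalition $\cJ$ let $\cA_\cJ=\cA-\cB I_\cJ\widehat\Theta$. Let $\mathscr W_\cJ$ be the largest subspace that is invariant under all $\cA_\cJ(i)$ and is contained in
\begin{equation}\label{silent}
\big\{w\in\R^r:\ B(i)(I-I_\cJ)\Lambda(i)w=0,\ D(i)(I-I_\cJ)\Lambda(i)w=0\ \text{ for all } i\big\}.
\end{equation}
It does not depend on $H$.

Let $\eta\in\mathscr W_\cJ\cap\mathscr Z$. Then \eqref{cchoice} gives $\langle\one,\eta\rangle=0$. Consequently $\Lambda(i)\eta=0$ and $\cA_\cJ(i)\eta=\Gamma_{d'}\eta$ for all $i$. So $\mathscr W_\cJ\cap\mathscr Z$ is a $\Gamma_{d'}$-invariant subspace of $\one^\perp$, and it is trivial. In particular, $\dim\mathscr W_\cJ\le n_2$.

For each $i$, choose $s_1(i),\dots,s_m(i)\in\mathscr Z$ one after another so that
\begin{itemize}
\item $s_a$ is $\Sigma_i$-orthogonal to $\mathscr Y_2$ and to $s_1,\dots,s_{a-1}$;
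\item $s_a\notin\mathscr W_\cJ+\mathscr Y_2+\operatorname{span}(s_1,\dots,s_{a-1})$ for every proper coalition $\cJ$.
\end{itemize}
The first requirement leaves a subspace of dimension at least $d'-p(n_2+m)=2(n_2+m)$. The second removes finitely many subspaces of smaller dimension. Hence the choice is possible. The matrix $S=(s_1,\dots,s_m)$ satisfies
\begin{equation}\label{transversal}
S(i)\delta\in\mathscr W_\cJ+\mathscr Y_2\quad\Longrightarrow\quad\delta=0 .
\end{equation}
Set $H=h/\varepsilon+S$. Since $\operatorname{range}\cC\subset\mathscr Y_2$, adding $S$ does not change $G_i$. So \eqref{orth} remains true.

\medskip
\emph{Step 6: Integrability of $\delta$.} In a deviation of $\cJ$ we have $\delta=I_\cJ u-I_\cJ\widehat\Theta y$. With $\cC_\cJ=\cC-\cD I_\cJ\widehat\Theta$, equation \eqref{enlarged} reads
\[
dy=(\cA_\cJ y+\cB I_\cJ u)\,dt+(\cC_\cJ y+\cD I_\cJ u)\,dW .
\]
Apply Lemma \ref{lem-obs} with $Zy=X$, and let $\mathscr N\subset\R^r$ be the resulting subspace.

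For $w\in\mathscr N$, the $\R^n$-components of $\cA_\cJ w$ and $\cC_\cJ w$ vanish. These components are $B(I-I_\cJ)\Lambda w$ and $D(I-I_\cJ)\Lambda w$. Thus $\mathscr N$ lies in \eqref{silent}, and so $\mathscr N\subset\mathscr W_\cJ$. Now fix $i$ and put $\delta_0=I_\cJ\widehat\Theta(i)w$. Then
\[
S\delta_0=-\cC_\cJ w+\big(\cC w-D\delta_0-h\delta_0/\varepsilon\big)\in\mathscr W_\cJ+\mathscr Y_2 ,
\]
and \eqref{transversal} gives $\delta_0=0$. Hence every $I_\cJ\widehat\Theta(i)$ vanishes on $\mathscr N$.

If $X,I_\cJ u\in\LF$, then $\operatorname{dist}(y,\mathscr N)\in\LF$. Therefore $I_\cJ\widehat\Theta y\in\LF$, and so $\delta\in\LF$. The stability of \eqref{enlarged} gives $y,u\in\LF$. Finally, \eqref{first} and \eqref{orth} give $\K[\hat z,z-\hat z]=0$, which is \eqref{pythagoras}.
\end{proof}

\subsection{Closed-loop solvability with memory for Problem (M-GLQ)$^0$}
We now bring in the costs.

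\begin{theorem}\label{thm-nash}
Suppose that {\rm(H)} holds, and let $\Theta$ be a stabilizer. The profile of Theorem \ref{thm-main} has outcome $u=\Theta(\alpha)X$ and does not depend on $M^1,\dots,M^N$. Moreover, the following hold from every initial value $(x,\xi(0),i)$.
\begin{description}
\item[(i)] If the costs are convex, no deviation of a proper coalition $\cJ$ with $X,I_\cJ u\in\LF$ lowers the cost of any player. In particular, the profile is a closed-loop Nash equilibrium.
\item[(ii)] If the costs are definite, then after an arbitrary deviation of a proper coalition, either some member has infinite cost or no player's cost is lowered. In particular, each player's strategy is optimal among all his deviations.
\end{description}
\end{theorem}
\begin{proof}
Consider a deviation with $X,I_\cJ u\in\LF$. By Theorem \ref{thm-main}, $z-\hat z$ is a square-integrable state-control pair of \eqref{state} with zero initial state. Pairing \eqref{pythagoras} with $M^k$ gives
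\[
J_k(x,i;u)=J_k(x,i;\hat u)+J_k(0,i;u-\hat u),\qquad k=1,\dots,N .
\]
This proves (i). If the costs are definite and all members of $\cJ$ have finite cost, then $X,I_\cJ u\in\LF$. So (ii) follows from (i).
\end{proof}

\begin{corollary}\label{cor-exist}
Suppose that {\rm(H)} holds and the costs are convex. Problem (M-GLQ)$^0$ has a closed-loop Nash equilibrium with linear memory if and only if \eqref{state} is $L^2$-stabilizable. If it is stabilizable and the costs are definite, then for any $\lambda_1,\dots,\lambda_N>0$ the minimizer of $\sum_k\lambda_kJ_k$ is the outcome of such an equilibrium.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{thm-nash}. Necessity is contained in Definition \ref{def-profile}. By Lemma \ref{lem-facts}(iii), it also holds for any other equilibrium notion that produces an admissible control from every $(x,i)$. For definite costs the weight $\sum_k\lambda_kM^k$ is positive definite. Its minimizer is then given by a stabilizer \cite[Theorem 5.10]{WLZ}, which we take as $\Theta$.
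\end{proof}

\begin{remark}
For $N=2$, the game with state $y=(X,\xi)$ belongs to the class of \cite{WLXZ}. Its coefficients are $\cA-\cB\widehat\Theta$, $\cC-\cD\widehat\Theta$, $\cB$ and $\cD$, and it puts no weight on $\xi$. Take $P_k=V^{M^k}$, and let $\mathcal M_k,\mathcal L^k,\mathcal N^k$ be the Riccati expressions of \cite[Section 3.2]{WLXZ} for this game. Then \eqref{lyap} and \eqref{orth} read
\[
\mathcal M_k+\mathcal L^k\widehat\Theta+\widehat\Theta^\top(\mathcal L^k)^\top+\widehat\Theta^\top\mathcal N^k\widehat\Theta=0,\qquad \mathcal N^k\widehat\Theta+(\mathcal L^k)^\top=0 .
\]
They imply $\mathcal M_k+\mathcal L^k\widehat\Theta=0$. So one gain $\widehat\Theta$ satisfies the equalities of both the cross-coupled and the non-symmetric CAREs of the enlarged game, for all weights. The solutions $P_k$ are symmetric and linear in $M^k$. Convexity is used only for the sign conditions.
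\end{remark}

The next result shows that the term $H\delta\,dW$ in \eqref{memory} cannot be dispensed with.

\begin{proposition}\label{prop-sharp}
Consider a linear profile with memory of any dimension $r\ge0$. Suppose that $D_k(i)=0$ and $H(i)I_{\{k\}}=0$ for all $i$, while $B_k(i)\ne0$ for some $i$. Then the weights $M^k$ for which the inequality of Definition \ref{def-nash} holds for player $k$ lie in a proper linear subspace of $\M$.
\end{proposition}
\begin{proof}
Every $\delta\in\LF$ with $\delta=I_{\{k\}}\delta$ defines a deviation of player $k$ with $z\in\LF$, and so does every real multiple of it. If none is profitable, then \eqref{first} gives $\E\int\langle M^k,G_\alpha(\hat y,\delta)\rangle dt=0$ for all such $\delta$ and all initial values. By right-continuity at $t=0$,
\[
\langle M^k,G_i(y,I_{\{k\}}\delta)\rangle=0\qquad\text{for all } i\in\cS,\ y\in\R^{n+r},\ \delta\in\R^m .
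\]
This condition is linear in $M^k$.

Suppose that every $M^k\in\M$ satisfied it. Take $y(0)=0$ and $\delta=I_{\{k\}}\delta\in\LF$. Since $\cD\delta=0$, formula \eqref{second} gives $\K[z,z]=\K[\iota\delta,\iota\delta]$. Hence $X\equiv0$ and $\E\int|Bu|^2dt=\E\int|B\delta|^2dt$. But $X\equiv0$ forces $Bu=0$. So $B\delta=0$ for every such $\delta$, which contradicts the assumption on $B_k$.
\end{proof}

\begin{remark}
Under our profile, a deviation with $\delta\in\LF$ costs every player a finite amount. A player who refuses for ever to follow the profile can face an infinite cost. Threats of this kind are unavoidable for cost independence. Suppose that a profile is an equilibrium for all positive definite weights, and that the deviation $u_k\equiv0$ leaves $(X,u)$ in $\LF$. Letting $M^k$ tend to the weight of $|u_k|^2$ gives $\E\int|\hat u_k|^2dt\le0$. So player $k$ was not asked to act at all.
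\end{remark}

\section{Non-homogeneous Nash differential game}\label{sec-nonhom}
We turn to Problem (M-GLQ). Add $b\,dt+\sigma\,dW$ to \eqref{state}, and add $2\E\int\langle\rho^k,z\rangle dt$ to $J_k$. The processes $b,\sigma,\rho^k$ belong to $\LF$ for each initial regime.

\begin{theorem}\label{thm-nonhom}
Suppose that {\rm(H)} holds, $\Theta$ is a stabilizer, and the weights are definite. Take the profile and the matrix $S$ constructed in Section \ref{sub-constr}. There is a process $\varphi\in\LF$, independent of $(x,\xi(0))$, such that the profile with memory equation
\[
d\xi=(F\xi+E\delta)\,dt+(T\xi+H\delta+S\varphi)\,dW
\]
is a closed-loop Nash equilibrium of Problem (M-GLQ).
\end{theorem}
\begin{proof}
We construct $\varphi$ separately for each value of $\alpha_0$. Without deviations, the enlarged state is $\hat y+y^1+y^2$. Here $\hat y$ is unforced, while $y^1$ and $y^2$ start from zero and are forced by $(b,\sigma)$ and by $S\varphi$, respectively.

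Consider a deviation of player $k$ with $X,u_k\in\LF$. Lemma \ref{lem-obs} allows the additional forcing, so Step 6 again gives $\delta\in\LF$. The change in $z$ is $\tilde z=\cL\tilde y+\iota\delta$, as before. The change in $J_k$ is
\begin{equation}\label{change}
2\big\langle M^k,\K[\cL\hat y,\tilde z]+\K[\cL y^2,\tilde z]\big\rangle+2\E\int\langle M^k\cL y^1+\rho^k,\tilde z\rangle dt+\langle M^k,\K[\tilde z,\tilde z]\rangle .
\end{equation}

We have $\K[\cL\hat y,\tilde z]=0$. By \eqref{ito}, \eqref{orth} and the orthogonality in Step 5,
\[
\K[\cL y^2,\tilde z]=\E\int\big\{G_\alpha(y^2,\delta)+\Sigma_\alpha(S\varphi,\cC\tilde y+\cD\delta)\big\}dt=\E\int\sum_a\varphi^a\delta^a\,\Sigma_\alpha(s_a,s_a)\,dt .
\]
Only the coordinates $a$ of player $k$ contribute to the sum. The integral in \eqref{change} is a bounded linear functional of $\delta$ that does not depend on $\varphi$ or $y(0)$. By the Riesz theorem, it equals $\E\int\sum_a\chi^a\delta^adt$ for some $\chi^a\in\LF$.

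For a coordinate $a$ of player $k$, put $\omega_a(i)=\langle M^k,\Sigma_i(s_a,s_a)\rangle\geq0$. We claim that $\omega_a(i)>0$. Otherwise, by definiteness, the unforced process starting from $s_a(i)$ has $X\equiv0$ and $I_{\{k\}}\Lambda\xi\equiv0$. The first two blocks of its memory have zero mean on every event $\{\alpha_t=j\}$, because they start at zero and $F$ is block diagonal. Taking expectations gives
\[
I_{\{k\}}c\,\langle\one,e^{t\Gamma_{d'}}s_a(i)\rangle\equiv0 .
\]
This is impossible: $s_a(i)\ne0$, and $I_{\{k\}}c\ne0$ by \eqref{cchoice} applied to the coalition of all other players.

Set $\varphi^a=-\chi^a/\omega_a(\alpha)$ for every coordinate of every player. Then the terms of \eqref{change} that are linear in $\delta$ cancel, and the last term is non-negative.
\end{proof}

In contrast to Theorem \ref{thm-nash}, the process $\varphi$ depends on the costs. The memory is in general non-zero even without deviations, and only deviations of single players are covered.

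\section{Examples}\label{sec-ex}
The first example isolates the role of the diffusion term of the memory.

\begin{example}\label{ex-mech}
Ignore the state. Let $\xi\in\R^m$, $u=\xi+\delta$, and
\[
d\xi=-\xi\,dt+(\xi-\delta)\,dW .
\]
The drift of $\xi\xi^\top$ is $-2\xi\xi^\top+(\xi-\delta)(\xi-\delta)^\top=-uu^\top+2\delta\delta^\top$. Hence, for $\delta\in\LF$,
\[
\E\int uu^\top dt=\xi(0)\xi(0)^\top+2\,\E\int\delta\delta^\top dt .
\]
The It\^o correction cancels the term of first order in $\delta$ as a matrix, and so it does this for all weights at once.

This memory alone does not yield an equilibrium. A player who always plays $u_k=0$ makes the second moment of his own part of $\xi$ grow like $e^{2t}$, but nobody reacts to it. The third block in Section \ref{sub-constr} supplies the missing reaction.
\end{example}

The second example has neither of the two kinds of equilibrium considered in \cite{WLXZ}.

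\begin{example}\label{ex-none}
Let $L=n=1$, $N=2$, and
\[
dX=(-X+u_1+u_2)\,dt,\qquad J_k=\E\int\big\{X^2+(u_1-u_2)^2+u_l^2\big\}dt,\qquad \{k,l\}=\{1,2\}.
\]
The system is stable and both weights are positive definite.

By \cite[Theorem 3.1]{WLXZ}, an open-loop equilibrium has adjoint processes $Y_k$ with drift $Y_k-X$, satisfying $Y_k+u_k-u_l=0$. Adding the two conditions gives $Y_1+Y_2=0$, and hence $X\equiv0$. So there is no open-loop equilibrium for $x\ne0$.

By \cite[Section 3.2]{WLXZ}, a closed-loop equilibrium without memory satisfies $P_k+\Theta_k-\Theta_l=0$, where $P_kx^2$ is the cost of $u=\Theta X$ to player $k$. Adding gives $P_1+P_2=0$. This is impossible because $P_1,P_2>0$.

By Theorem \ref{thm-nash}, every pair $(\Theta_1,\Theta_2)$ with $\Theta_1+\Theta_2<1$ is the outcome of a subgame-perfect equilibrium with linear memory. This includes the minimizer $\Theta_1=\Theta_2=-(\sqrt5-1)/2$ of $J_1+J_2$. The same strategies remain in equilibrium if $J_1$ and $J_2$ are replaced by any other definite costs.
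\end{example}

\end{document}
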